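\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\elec}{\ensuremath{\mathcal{E}}}
\newcommand{\mg}{\operatorname{margin}}
\newcommand{\prob}[3]{
\begin{description}
  \item[Name:] #1
  \item[Given:] #2
  \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{Complexity of Staying Ahead by Conformant Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformant manipulators may only cast votes that already occur in the election. Such a vote can hurt their own candidate, so even holding on to a victory takes planning. We ask whether an unending stream of conformant manipulators can keep their candidate a winner after every single vote, so that it does not matter when the polls close. This problem is EXPSPACE-complete for Borda and EXPSPACE-hard for every Condorcet-consistent rule. For Copeland, maximin, Kemeny, Slater, Schulze, ranked pairs, and the top cycle it is undecidable, even for a fixed (large) number of candidates. For the scoring rule that approves $r$ candidates and vetoes $s$, it is EXPSPACE-complete if $2\le r<s$ and in P otherwise. We also show that deciding whether conformant votes can make a given candidate the first to catch the current Borda winner is Ackermann-complete.
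\end{abstract}

\section{Introduction}

The manipulation problem~\cite{BTT} asks whether strategic voters can make a preferred candidate win. Fitzsimmons and Hemaspaandra~\cite{FH} introduced its \emph{conformant} version, in which each manipulator must copy the vote of some nonmanipulator. They point out that all of the manipulators have to vote, which makes the problem resemble exact control by adding voters.

A consequence is that a conformant coalition can be harmed by its own members. In the Borda election with votes $a>p>b$ and $b>p>a$, candidate $p$ is a winner, and two manipulators can preserve this. But if the polls close after the first of them has voted, $p$ loses. On the other hand, with the votes
\[
a>p>b>c,\qquad b>p>c>a,\qquad c>p>a>b,
\]
repeating any one vote eventually defeats $p$, while copying the three in rotation keeps $p$ ahead forever.

This suggests a question. \emph{Can conformant manipulators, voting one after another, keep their candidate a winner no matter when the polls close?} We call this anytime conformant manipulation. Without conformity the question is trivial for scoring rules and for maximin: if $p$ wins now, every manipulator ranks $p$ first. With conformity, elections under some of the most familiar rules can simulate arbitrary computations. We also consider the challenger's side of the question, which we call conformant succession: can a given candidate be the first to catch the current winner?

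We prove the following results.
\begin{itemize}
\item Anytime conformant manipulation is in EXPSPACE for every polynomial-time uniform scoring rule, and in P if the number of candidates is also fixed (Theorem~\ref{t:upper}). It is EXPSPACE-complete for Borda (Theorem~\ref{t:borda}), and so is provably not in P.
\item Conformant succession for Borda is Ackermann-complete (Theorem~\ref{t:ack}). So it is decidable but not primitive recursive.
\item We give a P versus EXPSPACE-complete dichotomy for the anytime problem under the rules that approve $r$ candidates and veto $s$ (Theorem~\ref{t:dich}). These include $k$-approval, $k$-veto, and first-last.
\item The anytime problem is EXPSPACE-hard for every Condorcet-consistent rule (Theorem~\ref{t:cond}). It is undecidable, with a fixed number of candidates, for every such rule that breaks a top three-cycle at its weakest link (Theorem~\ref{t:undec} and Corollary~\ref{c:rules}), and for maximin (Theorem~\ref{t:maximin}).
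\end{itemize}

\section{Related Models}

In the problems of Fitzsimmons and Hemaspaandra~\cite{FH}, the manipulators are listed in the input and only the final outcome matters. Those problems are in NP whenever winners can be computed in polynomial time. The possible winner problem with uncertain weights~\cite{BRRSX} also varies the multiplicities of given votes, and it too considers only the final outcome.

Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR} study online manipulation, where a given finite list of manipulators and adversarial nonmanipulators vote in turn. For rules with polynomial-time winner problems this is in PSPACE, and it is PSPACE-complete for a specially constructed rule. Our model has no adversarial voters. Its difficulty comes from having a limited choice of votes, each in unlimited supply. We know of no earlier manipulation problem for the rules considered here that is EXPSPACE-hard or undecidable.

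Our lower bounds start from known results on vector addition systems and counter machines, stated in Section~\ref{s:cc}. The idea that motion in a nonconvex region can simulate a counter machine appears in work of Krishna et al.~\cite{KKSTT} on multi-mode systems. There the reduction designs the region, the moves, and the starting point. Here the voting rule dictates the region, each move changes every pairwise margin by $\pm1$, and each vote used to set up the starting point is itself an available move. We use McGarvey's pairs of votes~\cite{McG} to adjust single margins, and the caterpillar structure of group-separable preferences (see~\cite{FKO}) to produce Condorcet winners.

\section{Preliminaries}

In an election $(C,V)$, each voter in the nonempty collection $V$ strictly ranks the $m$ candidates in $C$. A voting rule $\elec$ selects a set of winners. As in~\cite{FH}, a tied winner counts as a winner.

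\subsection{Voting Rules}

A scoring rule gives $\alpha_i$ points for position $i$, where $\alpha_1\ge\dots\ge\alpha_m$ are integers, and elects the candidates with the most points. It is \emph{polynomial-time uniform} if this vector can be computed in time polynomial in $m$. The \emph{lead} of $a$ over $b$ is the score of $a$ minus the score of $b$. We use the following rules.
\begin{itemize}
\item Borda, $\langle m-1,\dots,1,0\rangle$.
\item $(r,s)$-Approval-Veto, $\langle \underbrace{1,\dots,1}_r,0,\dots,0,\underbrace{-1,\dots,-1}_s\rangle$, with arbitrary fixed vectors when $m\le r+s$. First-last is the case $r=s=1$.
\end{itemize}

Let $\mg(a,b)$ be the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. If it is positive, $a$ \emph{beats} $b$. A \emph{Condorcet winner} beats every other candidate, and a rule is \emph{Condorcet-consistent} if a Condorcet winner is always its unique winner. The \emph{worst defeat} of $a$ is $\max_{b\ne a}\mg(b,a)$, and maximin elects the candidates whose worst defeat is smallest. The other Condorcet-consistent rules we mention are recalled in the appendix.

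\subsection{Manipulative Actions}

A \emph{conformant sequence} for $(C,V)$ is a finite or infinite sequence $w_1,w_2,\dots$ of votes that occur in $V$. We regard each $w_i$ as a copy of one particular voter. The election \emph{at time $k\ge0$} is obtained by adding $w_1,\dots,w_k$ to $V$.

\prob{\elec-Anytime Conformant Manipulation}
{An election $(C,V)$ and a candidate $p$.}
{Is there an infinite conformant sequence such that $p$ is an \elec-winner at every time $k\ge0$?}

By K\H{o}nig's lemma, it is equivalent to ask whether coalitions of every finite size can vote so that $p$ is a winner throughout.

\prob{\elec-Conformant Succession}
{An election $(C,V)$ with unique \elec-winner $q$, and a candidate $p\ne q$.}
{Is there a finite conformant sequence $w_1,\dots,w_k$ such that $q$ is the unique \elec-winner before time $k$ and $p$ is an \elec-winner at time $k$?}

If so, we say that $p$ \emph{can succeed} $q$.

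\subsection{Computational Complexity}\label{s:cc}

A \emph{vector addition system} (VAS) consists of a finite nonempty set of transitions $T\subseteq\mathbb Z^d$ and an initial vector $x_0\in\mathbb N^d$. A \emph{run} is a sequence $t_1,t_2,\dots$ of transitions with $x_0+t_1+\dots+t_k\in\mathbb N^d$ for all $k$.

A \emph{counter system} has finitely many states, counters, and instructions, together with an initial state and initial counter values given in unary. An instruction $(\sigma,\tau,c,\pm1)$, with $\sigma\ne\tau$, moves from state $\sigma$ to state $\tau$ and adds $\pm1$ to counter $c$. Counters must stay nonnegative, and there are no zero tests. We view a counter system as a VAS with one coordinate per counter and one per state, where the current state has value 1 and the other states have value 0. All entries of its transitions are in $\{-1,0,1\}$.

A \emph{Minsky machine} is a deterministic program with two counters. Its commands are ``increment counter $i$ and go to $l$,'' ``if counter $i$ is positive, decrement it and go to $l$, else go to $l'$,'' and ``halt.'' We use the following known results.
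\begin{enumerate}
\item[(F1)] Deciding whether a VAS, written in binary, has an infinite run is in EXPSPACE. This problem is EXPSPACE-hard already for counter systems (\cite{Lip,Rac}; see also~\cite{Esp,Dem}).
\item[(F2)] Deciding whether a VAS has a run that ends in a given vector is Ackermann-complete~\cite{LS,CO,Ler}. This means complete for the class $\mathbf F_\omega$ under primitive recursive reductions~\cite{Sch}.
\item[(F3)] There is a Minsky machine $U$ such that the set of $n$ for which $U$ runs forever from counter values $(n,0)$ is co-r.e.-complete~\cite[Chapter~14]{Min}.
\end{enumerate}

\section{Scoring Rules}

Under a scoring rule, the leads of $p$ evolve as a VAS.

\begin{theorem}\label{t:upper}
For every polynomial-time uniform scoring rule, Anytime Conformant Manipulation is in {\rm EXPSPACE}. For every fixed number of candidates it is in {\rm P}.
\end{theorem}

\begin{proof}
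Let $x_0\in\mathbb Z^{m-1}$ list the leads of $p$, and reject if one of them is negative. Each vote in $V$ adds a fixed vector to the leads. Let $T$ be the set of these vectors. Successful sequences correspond to infinite runs of $(T,x_0)$, so (F1) applies.

For fixed $m$ there are finitely many possible sets $T$. For each of them, the set of $x_0\in\mathbb N^{m-1}$ that admit an infinite run is upward closed. By Dickson's lemma it has finitely many minimal elements, and these can be built into the algorithm.
\end{proof}

The systems that arise in this way are special, since the initial vector is a sum in which every transition occurs. For Borda, the entries of each transition must also be distinct and nonzero. The next lemma overcomes these restrictions. Say that a VAS \emph{exits through coordinate~1} if some finite run can be followed by a transition that makes coordinate 1 negative and leaves all other coordinates nonnegative.

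\begin{lemma}\label{l:borda}
Given a VAS in unary, one can construct in polynomial time a Borda election with unique winner $q$ and another candidate $c_1$ such that
\begin{enumerate}
\item some infinite conformant sequence keeps $q$ a winner if and only if the VAS has an infinite run, and
\item $c_1$ can succeed $q$ if and only if the VAS exits through coordinate 1.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(T,x_0)$ have dimension $d$, and let $\ell=d+4$. We list the following vectors in $\mathbb Z^\ell$, each with a sign.
\begin{itemize}
\item For each $t\in T$, the vector $(t,-1,1,0,0)$ with sign $+1$, and one copy of the \emph{tick} $(\mathbf 0,1,-1,0,0)$ with sign $-1$.
\item Two \emph{setup vectors} with sign $+1$, namely $(x_0-\sum_{t\in T}t,\,1,0,1,-1)$ and $(\mathbf 0,0,0,-1,1)$.
\end{itemize}
The signs sum to 2 and the vectors sum to $(x_0,1,0,0,0)$. Take this sum as the initial vector of an extended VAS whose transitions are the listed vectors. The last four coordinates stay nonnegative exactly when no setup vector is used and transitions from $T$ alternate with ticks, starting with the former. So the extended VAS has an infinite run, or exits through coordinate 1, exactly when the original does.

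Let $M$ be an integer greater than the absolute value of every first entry in the list, and multiply all coordinates except the first by $M$. This preserves runs and exits. Call the resulting vectors $u_1,\dots,u_n$ and their signs $\varepsilon_1,\dots,\varepsilon_n$, and note that $n\ge4$. For $1\le i\le\ell$ let
\[
\delta_{ij}=5\ell\, u_j(i)+\varepsilon_j i,\qquad W=\max_{i,j}|\delta_{ij}|.
\]
For fixed $j$ the numbers $\delta_{ij}$ are distinct and nonzero, since this holds modulo $5\ell$.

The candidates are $q,c_1,\dots,c_\ell$, and some dummies. Voter $j$ ranks $q$ in position $W+1$ and $c_i$ in position $W+1+\delta_{ij}$. The rest of the first $2W+1$ positions are filled with new dummies that belong to voter $j$. The dummies of the other voters follow in any order.

At any time, the lead of $q$ over $c_i$ is
\[
5\ell\, y(i)+\kappa i,
\]
where $y$ and $\kappa$ are the sums of the vectors and of the signs of all votes cast, including the original ones. Along a run, $\kappa\in\{2,3\}$. So along a run, and after any one further vote, we have $0<\kappa i<5\ell$. At all such times:
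\begin{itemize}
\item $c_i$ is strictly behind $q$ if $y(i)\ge0$, and strictly ahead of $q$ if $y(i)<0$;
\item $c_i$ is strictly ahead of $c_{i'}$ if $y(i)<y(i')$.
\end{itemize}
A dummy of voter $j$ gains at most $W$ on $q$ in vote $j$ and loses at least $W+1$ in every other vote. So it starts more than $2W$ behind $q$, and it stays strictly behind as long as no voter is copied twice in a row.

It follows that $q$ is the unique winner along every run, and that an exit through coordinate 1 makes $c_1$ the unique winner.

For the converses, $q$ loses at the first time $y$ has a negative entry, so a sequence that keeps $q$ a winner is a run. This proves (1). Now suppose that $c_1$ is a winner after a run and one further vote. Then $-M<y(1)<0$. Any other negative entry of $y$ would be at most $-M$, and its candidate would be ahead of $c_1$. So we have an exit through coordinate 1, which proves (2).
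\end{proof}

Theorem~\ref{t:upper}, Lemma~\ref{l:borda}(1), and (F1) give the following.

\begin{theorem}\label{t:borda}
Borda Anytime Conformant Manipulation is {\rm EXPSPACE}-complete.
\end{theorem}

In the anytime problem a larger lead always helps. A challenger needs one lead to vanish while all others remain positive, and this is much harder to decide.

\begin{theorem}\label{t:ack}
Borda Conformant Succession is Ackermann-complete.
\end{theorem}

\begin{proof}
Let $(T,x_0)$ with target $x_f$ be an instance of the problem in (F2). Add a coordinate with initial value 1 that $T$ does not change, and add the transition $(-x_f,-1)$. The new system reaches the zero vector if and only if the old one reaches $x_f$, since the new transition must be used exactly once and can be postponed to the end. Now prepend a coordinate whose value is always the sum of the other coordinates minus 1. The resulting VAS exits through coordinate 1 if and only if the zero vector was reachable. Write it in unary and apply Lemma~\ref{l:borda}(2).

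For the upper bound, let $x(c)$ be the lead of $q$ over $c$ minus 1, and let $\Delta_v$ be the effect of vote $v$ on $x$. The runs of this VAS correspond to the sequences that keep $q$ the unique winner. From $x$, a final vote $v$ makes $p$ a winner if and only if
\[
x(p)+\Delta_v(p)<0\quad\text{and}\quad x(c)+\Delta_v(c)\ge x(p)+\Delta_v(p)\ \text{ for all }c\ne q.
\]
Try each $v$ and each of the fewer than $m$ possible values of $x(p)$. We must then decide whether some reachable vector has a prescribed $p$-entry and meets given nonnegative lower bounds on its other entries. After adding transitions that decrement those other entries, this is an instance of the problem in (F2).
\end{proof}

Does the hardness of the anytime problem require many different coefficients? The following dichotomy, proved in the appendix, shows that $\langle1,1,0,\dots,0,-1,-1,-1\rangle$ already suffices.

\begin{theorem}\label{t:dich}
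For fixed $r,s\ge0$, $(r,s)$-Approval-Veto Anytime Conformant Manipulation is {\rm EXPSPACE}-complete if $2\le r<s$, and is in {\rm P} otherwise.
\end{theorem}

\section{Condorcet-Consistent Rules}

We would like a construction that works for all Condorcet-consistent rules. Such a rule must elect $p$ when all of $p$'s margins are positive, but it may do anything when one of them is zero. So the construction has to tolerate manipulators who violate our constraints by one vote. To handle this, we represent each instruction of a counter system by three pairs of votes, and we recover a legal run from the \emph{medians} of the numbers of times these pairs are copied.

We also let the system control the margins within a set $I\ni p$ of \emph{inner} candidates. A \emph{labeled} counter system has an antisymmetric integer matrix $R_0$ indexed by $I$ and given in unary, and some of its instructions carry a label $(a,b)$ of distinct inner candidates. Executing such an instruction adds 1 to $R(a,b)$ and subtracts 1 from $R(b,a)$. The matrix has no influence on which instructions can be executed. For a given run, $R_i$ denotes the matrix after $i$ instructions.

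\begin{lemma}\label{l:sim}
Fix an even $D\ge0$. Given a labeled counter system, one can construct in polynomial time an election with candidate set $I\cup\{g_1,\dots,g_t\}$, where $t$ depends on neither $R_0$ nor the initial counter values. Its voters are pairs of \emph{twins} and an even number, at least 30, of \emph{setup voters}. It has the following properties, where $a,b$ range over distinct inner candidates.
\begin{enumerate}
\item[(a)] Each vote ranks $g_j$ either above or below all of $I\cup\{g_{j+1},\dots,g_t\}$.
\item[(b)] For every infinite run there is a conformant sequence, consisting of three consecutive pairs of twins per instruction, in which $\mg(p,g_j)\ge D+1$ for all $j$ at all times. Moreover, from time $6(i-1)$ to time $6i$,
\[
\mg(a,b)\ge6\min\{R_{i-1}(a,b),R_i(a,b)\}-1\quad\text{for all }a,b.
\]
\item[(c)] For every infinite conformant sequence in which $\mg(p,g_j)\ge D$ for all $j$ at all times, there is an infinite run such that for each $i$ there is an odd time at which
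\[
|\mg(a,b)-6R_i(a,b)|\le5\quad\text{for all }a,b.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the set of instructions. View the system as a VAS with initial vector $x_0$, and let $A_{c,e}\in\{-1,0,1\}$ be the effect of instruction $e$ on coordinate $c$.

\medskip\noindent\emph{Voters.}
There is a pair of twins for each $(e,i)\in E\times\{1,2,3\}$. We divide the voters into classes. Each twin forms a class alone. The setup voters form $D+8$ small classes of size 1 and six large classes of size $M\ge5$, where $M$ is chosen below.

We specify a vote by an order of $I$ and a sign $\pm1$ for each \emph{outer} candidate $g_j$. The vote lists the outer candidates with sign $-1$ by increasing index, then $I$, and then those with sign $+1$ by decreasing index. So (a) holds, and $\mg(p,g_j)$ is the sum of the signs of $g_j$.

\medskip\noindent\emph{Outer candidates.}
For each set $F$ of at most three classes that does not contain both twins of a pair, there is an outer candidate called a \emph{guard}. Choose its signs to be constant on classes, $-1$ on $F$, opposite on the two twins of each pair, and $-1$ on exactly three small and exactly three large setup classes. The initial margin of $p$ over each guard is $D+2$.

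There is also one outer candidate for each of the following affine forms in variables $z_{e,i}$. Here $i_e$ and $j_e$ range over distinct elements of $\{1,2,3\}$.
\begin{itemize}
\item \emph{Spread forms.} For each $E'\subseteq E$ of size at most 3,
\[
1+\sum_{e\in E'}(z_{e,i_e}-z_{e,j_e}).
\]
\item \emph{Coordinate forms.} For each coordinate $c$,
\[
2x_0(c)+\sum_{e\in E}A_{c,e}(z_{e,i_e}+z_{e,j_e}),
\]
where $\{i_e,j_e\}=\{1,2\}$ for all but at most two $e$.
\end{itemize}
Each form $f=f_0+\sum f_{e,i}z_{e,i}$ has all $f_{e,i}\in\{-1,0,1\}$. Give its candidate signs that sum to $2f_{e,i}$ on the pair $(e,i)$. Choose its signs on the individual setup voters so that the initial margin of $p$ over it is $D+2+2f_0$. The required sum is even, so this is possible when $M$ is large enough.

\medskip\noindent\emph{Inner orders.}
If $e$ is unlabeled, the twins of each pair $(e,i)$ rank $I$ in opposite orders. If $e$ has label $(a,b)$, they use McGarvey's pair: one ranks $a>b$ followed by the rest of $I$, and the other ranks the rest of $I$ in reverse followed by $a>b$. Together they add 2 to $\mg(a,b)$ and leave the other inner contests unchanged. Using pairs of these two kinds for the setup voters, make the initial inner margins equal to $6R_0$.

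A polynomially large $M$ suffices for all of this. The number of outer candidates is polynomial and does not depend on $M$, $x_0$, or $R_0$.

\medskip\noindent\emph{Margins.}
At time $k$ of a conformant sequence, let $z_{e,i}$ be the smaller of the numbers of copies made of the two twins $(e,i)$. Set aside that many copies of each twin, and call the remaining $\beta=k-2\sum z_{e,i}$ copies \emph{unmatched}. Let $\lambda_e(a,b)\in\{-1,0,1\}$ be the effect of $e$ on $R(a,b)$. By construction:
\begin{itemize}
\item the margin of $p$ over a guard is $D+2$ plus the sum of the guard's signs in the unmatched copies;
\item the margin of $p$ over the candidate for $f$ is within $\beta$ of $D+2+2f(z)$;
\item $\mg(a,b)$ is within $\beta$ of
\begin{equation}\label{e:inner}
6R_0(a,b)+2\sum_{e}\lambda_e(a,b)(z_{e,1}+z_{e,2}+z_{e,3}).
\end{equation}
\end{itemize}

\noindent\emph{Proof of (b).}
To execute $e$, copy the pairs $(e,1)$, $(e,2)$, $(e,3)$ in turn. Then $\beta\le1$ at all times. At most one instruction has unequal counts, and these differ by at most 1, so the spread forms are nonnegative. Each coordinate form lies between twice the value of its coordinate before the current instruction and twice the value after it, so it is also nonnegative. Hence $\mg(p,g_j)\ge D+1$ for all $j$. During the $i$th instruction, \eqref{e:inner} lies between $6R_{i-1}(a,b)$ and $6R_i(a,b)$, which gives the remaining claim.

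\medskip\noindent\emph{Proof of (c).}
Each vote changes $\beta$ by 1. If $\beta$ reached 3, the classes of the unmatched copies would define a guard over which $p$ has margin $D-1$. So $\beta\le2$, and therefore $\beta=1$ at every odd time. From now on we consider only odd times. At time 1 we have $z=0$, and from each odd time to the next exactly one entry of $z$ grows by 1. Also $D+2+2f(z)+1\ge D$, so $f(z)\ge-1$ for every form $f$.

Let $S=\sum_e(\max_i z_{e,i}-\min_i z_{e,i})$. This changes by at most 1 from one odd time to the next. If it reached 3, some spread form would have value $-2$. So $S\le2$, and at most two instructions have unequal counts.

Let $N_e$ be the median of $z_{e,1},z_{e,2},z_{e,3}$, and fix a coordinate $c$. For each instruction $e$ with unequal counts, let $i_e,j_e$ index its two smallest counts if $A_{c,e}\ge0$, and its two largest counts otherwise. For all other instructions use the indices 1 and 2. The resulting coordinate form satisfies
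\[
-1\le f(z)\le2\,(x_0+AN)(c).
\]
By integrality, $x_0+AN\ge0$.

The vector $N$ starts at 0, and from each odd time to the next it is unchanged or one entry grows by 1. It is unbounded, since $z$ is unbounded and $S\le2$. So the increments of $N$, in order, form an infinite run. Finally, $|z_{e,1}+z_{e,2}+z_{e,3}-3N_e|\le\max_i z_{e,i}-\min_i z_{e,i}$. At an odd time at which $N$ has had exactly $i$ increments, \eqref{e:inner} therefore shows that $\mg(a,b)$ is within $2S+1\le5$ of $6R_i(a,b)$.
\end{proof}

When $D=0$, Condorcet-consistency enforces the hypothesis of (c).

\begin{lemma}\label{l:force}
Consider the election of Lemma~\ref{l:sim} with $D=0$ under a Condorcet-consistent rule. If a conformant sequence keeps $p$ a winner, then $\mg(p,g_j)\ge0$ for all $j$ at all times.
\end{lemma}

\begin{proof}
These margins are initially positive. At the first time one of them is negative it equals $-1$, so the number of voters is odd and no margin is 0. Let $j$ be least with $\mg(p,g_j)<0$. By (a), $g_j$ beats all of $I\cup\{g_{j+1},\dots,g_t\}$, and for $i<j$ we have $\mg(g_j,g_i)=\mg(p,g_i)>0$. So $g_j$ is the Condorcet winner and $p$ is not a winner.
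\end{proof}

An election is \emph{group-separable} if every set of at least two candidates can be split into two nonempty parts so that each vote ranks one part entirely above the other. Conformant votes preserve this domain restriction.

\begin{theorem}\label{t:cond}
For every Condorcet-consistent rule, Anytime Conformant Manipulation is {\rm EXPSPACE}-hard, even for group-separable elections.
\end{theorem}

\begin{proof}
Given a counter system, apply Lemma~\ref{l:sim} with $I=\{p\}$ and $D=0$. The election is group-separable, since by (a) we can always split off the outer candidate of least index. If the system has an infinite run, then by (b) the manipulators can keep $p$ the Condorcet winner. For the converse, if they can keep $p$ a winner, then Lemma~\ref{l:force} and (c) give an infinite run. Now use (F1).
\end{proof}

This bound is tight for the rule that elects the Condorcet winner if there is one and nobody otherwise, since the numbers $\mg(p,c)-1$ evolve as a VAS. The usual Condorcet-consistent rules go on to resolve majority cycles, and this is enough to test a counter for zero.

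Say that a rule has the \emph{weakest-link property} if $a$ is a winner whenever three candidates $a,b,c$ each beat every candidate outside $\{a,b,c\}$ and
\[
\min\{\mg(a,b),\mg(b,c)\}>\mg(c,a)\ge0.
\]

\begin{theorem}\label{t:undec}
There is a constant $m_0$ such that for every Condorcet-consistent rule with the weakest-link property, Anytime Conformant Manipulation is undecidable even with $m_0$ candidates. If the rule is computable, the problem is co-r.e.-complete.
\end{theorem}

\begin{proof}
By K\H{o}nig's lemma, the answer is no exactly when there is a $k$ such that all conformant sequences of length $k$ fail. This gives the upper bound.

Let $U$ be the machine from (F3). Write $n_1,n_2$ for its counter values, which are initially $n,0$. We construct a labeled counter system with these two counters, one spare counter, and $I=\{p,q,b_1,b_2\}$. Initially,
\begin{equation}\label{e:inv}
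\begin{gathered}
R(p,q)=R(p,b_1)=R(p,b_2)=2,\qquad R(b_1,b_2)=0,\\
R(q,b_i)=3n_i-2\quad(i=1,2).
\end{gathered}
\end{equation}
Let $[a,b]$ be an instruction with label $(a,b)$ that increments the spare counter, and let $[a,b]^3$ be three of these. For $\{i,j\}=\{1,2\}$ define the following blocks.
\begin{align*}
\mathrm{inc}(i)&:\quad \text{increment } n_i;\ [q,b_i]^3\\
\mathrm{dec}(i)&:\quad \text{decrement } n_i;\ [b_i,q]^3\\
\mathrm{zero}(i)&:\quad \mathrm{inc}(j);\ [b_i,b_j];\ [q,p]^3;\ [p,q]^3;\ [b_j,b_i];\ \mathrm{dec}(j)
\end{align*}
Each block preserves \eqref{e:inv}. We call the six instructions $[q,p]^3;[p,q]^3$ the \emph{test}.

The system has a state for each command of $U$, and each block is a path through new states. An increment command is joined to its successor by $\mathrm{inc}(i)$. A conditional command is joined to its two successors by $\mathrm{dec}(i)$ and $\mathrm{zero}(i)$, respectively. A halt command has no outgoing instruction. Call a run \emph{honest} if it enters $\mathrm{zero}(i)$ only when $n_i=0$. Then $U$ runs forever if and only if there is an honest infinite run.

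Apply Lemma~\ref{l:sim} with $D=0$. The number $m_0$ of candidates depends on neither $n$ nor the rule.

Suppose there is an honest infinite run, and take the sequence from (b). By (a) and (b), every inner candidate always beats every outer candidate. Outside the tests, $p$ beats $q$, $b_1$, and $b_2$ by at least 11, so $p$ is the Condorcet winner. During the test in $\mathrm{zero}(i)$ we have $n_i=0$ and $n_j\ge1$. So $p$, $b_i$, and $q$ all beat $b_j$, and
\[
\mg(p,b_i)\ge11,\qquad\mg(b_i,q)\ge11,\qquad\mg(q,p)\le7.
\]
If $\mg(q,p)<0$, then $p$ is the Condorcet winner. Otherwise $p$ is a winner by the weakest-link property.

For the converse, suppose an infinite conformant sequence keeps $p$ a winner. By Lemma~\ref{l:force}, (c) gives an infinite run. Suppose this run enters $\mathrm{zero}(i)$ with $n_i>0$. Halfway through the test, $R(q,p)$, $R(q,b_1)$, and $R(q,b_2)$ are all at least 1. At the corresponding odd time, $q$ beats the other inner candidates. Its margin over each outer candidate equals that of $p$, which is nonnegative and odd. So $q$ is the Condorcet winner, a contradiction. Hence the run is honest and $U$ runs forever.
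\end{proof}

In the appendix we check the weakest-link property for the following rules.

\begin{corollary}\label{c:rules}
Anytime Conformant Manipulation is co-r.e.-complete, even with $m_0$ candidates, for Copeland$^\alpha$ (for every rational $\alpha\in[0,1]$), Kemeny, Slater, Schulze, ranked pairs, and the top cycle.
\end{corollary}

Maximin needs a separate argument, since during a test it could elect an outer candidate whose defeats are all small. The appendix shows how to prevent this.

\begin{theorem}\label{t:maximin}
Maximin Anytime Conformant Manipulation is co-r.e.-complete, even for some fixed number of candidates.
\end{theorem}

\section{Conclusion}

Keeping a candidate ahead with conformant votes separates rules that have equally easy winner problems. It is in P for first-last, EXPSPACE-complete for Borda, and undecidable for Copeland and maximin. For the last two, no computable function of the election bounds how long a coalition can hold out when it cannot hold out forever, since such a bound would make the problem decidable. These are worst-case results, and they rely on there being no given limit on the number of manipulators.

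Several questions remain. Our constant $m_0$ is very large, and we do not know the least number of candidates that gives undecidability. We have not classified all pure scoring rules. Finally, the elections in Theorem~\ref{t:undec} have tied Copeland winners during tests, so the unique-winner version for that rule is not settled by our proof.

\appendix
\section{Appendix}

\noindent\textbf{Theorem~\ref{t:dich}.}
\emph{For fixed $r,s\ge0$, $(r,s)$-Approval-Veto Anytime Conformant Manipulation is {\rm EXPSPACE}-complete if $2\le r<s$, and is in {\rm P} otherwise.}

\begin{proof}
We begin with the easy cases. By Theorem~\ref{t:upper} we may assume $m>r+s$. Reject if $p$ is not a winner. Otherwise, accept if some vote gives $p$ the largest coefficient, since that vote can be repeated forever. So assume that $p$ is a winner and that there is no such vote.

If $r=0$, then every voter vetoes $p$. Since $m>s$, $p$ is not a winner, and this case does not arise.

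If $r\ge\max\{s,1\}$, then the score of $p$ is never positive and the total score is never negative. So $p$ wins only when all scores are 0. This cannot hold at both time 0 and time 1, and we reject.

Now let $r=1<s$. A vote that vetoes $p$ increases no lead of $p$ and decreases some lead. So a successful sequence contains infinitely many other votes, and it remains successful when the votes that veto $p$ are removed. Each other vote takes 1 from the lead over the candidate it approves and adds 1 to the lead over each candidate it vetoes. Draw an arc from $a$ to $b$ if such a vote approves $a$ and vetoes $b$. Let $X$ be the set of candidates reachable from those over which $p$ initially has a positive lead.

If $X$ contains a cycle, there is an infinite walk that starts at a candidate over which $p$ has a positive lead, and the votes along this walk form a successful sequence. For the converse, in a successful sequence $p$ only ever has a positive lead over members of $X$, so only members of $X$ are approved. If $X$ is acyclic, induction along a topological order shows that each of them is approved finitely often, a contradiction. So we accept if and only if $X$ contains a cycle.

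\medskip
Now let $2\le r<s$. The upper bound is Theorem~\ref{t:upper}, and we reduce from the problem in (F1) for counter systems. The candidates are $p$, the counters, $s$ dummies, and $r$ candidates $\sigma^1,\dots,\sigma^r$ for each state $\sigma$. We use two kinds of votes, both of which give $p$ zero points.
\begin{itemize}
\item The vote $(\sigma,\tau,c,+1)$ approves $\sigma^1,\dots,\sigma^r$. It vetoes $\tau^1,\dots,\tau^r$, $c$, and $s-r-1$ dummies.
\item The vote $(\sigma,\tau,c,-1)$ approves $\sigma^1,\dots,\sigma^{r-1}$ and $c$. It vetoes $\tau^1,\dots,\tau^r$ and $s-r$ dummies.
\end{itemize}
There is one voter for each instruction. We want the lead of $p$ over each counter to be its initial value, the lead over each candidate of the initial state to be 1, and the lead over the other state candidates to be 0. Let $(c_1,\varepsilon_1),\dots,(c_K,\varepsilon_K)$ be a polynomially long list of unit corrections that achieves this, where $c_j$ is a counter or a state candidate and $\varepsilon_j=\pm1$. By adding two corrections that cancel, we may assume $K\ge2$. Add new states $\rho_1,\dots,\rho_K$ with their candidates, and setup voters $(\rho_j,\rho_{j+1},c_j,\varepsilon_j)$, where $\rho_{K+1}=\rho_1$.

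Each $\rho_j^i$ is vetoed once and approved at most once, and the dummies are never approved, so $p$ is a winner. Since $r\ge2$, each $\rho_j^1$ is approved exactly once and ties with $p$. The instruction votes give it zero points, so the first copy of any setup vote makes $p$ lose. Under the instruction votes, the leads over the counters and over the candidates $\sigma^1$ of the original states are exactly the coordinates of the counter system. The lead over $\sigma^i$ is always at least the lead over $\sigma^1$. So the successful sequences correspond exactly to the infinite runs.
\end{proof}

\medskip
\noindent\textbf{Corollary~\ref{c:rules}.}
\emph{Anytime Conformant Manipulation is co-r.e.-complete, even with $m_0$ candidates, for Copeland$^\alpha$ (for every rational $\alpha\in[0,1]$), Kemeny, Slater, Schulze, ranked pairs, and the top cycle.}

\begin{proof}
These rules are computable and Condorcet-consistent, so by Theorem~\ref{t:undec} it suffices to check the weakest-link property. Let $a,b,c$ be as in its definition. The majority graph has an arc $x\to y$ of weight $\mg(x,y)$ whenever $x$ beats $y$. No arc enters $\{a,b,c\}$ from outside.
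\begin{itemize}
\item Copeland$^\alpha$ gives 1 point per pairwise win and $\alpha$ per tie. Candidate $a$ scores at least $m-2$. Every other candidate is beaten and scores at most $m-2$.
\item Kemeny and Slater elect the top candidates of the rankings that minimize, respectively, the total weight and the number of backward arcs. An optimal ranking puts $a,b,c$ above all others, since otherwise an adjacent swap improves it. The order $a>b>c$ is optimal among these three, since it reverses either no arc or only the lightest arc of a cycle.
\item Schulze elects $x$ if, for every $y$, the strongest path from $x$ to $y$ is at least as strong as every path from $y$ to $x$, where the strength of a path is its least weight. Only $b$ and $c$ can reach $a$, and only through $c\to a$. The path $a\to b\to c$ is stronger than this arc.
\item Ranked pairs locks arcs in order of decreasing weight unless they close a cycle, and elects the top of a ranking that extends the locked arcs. However ties are broken, it locks $a\to b$, $b\to c$, and all arcs that leave $\{a,b,c\}$. So $a$ is ranked first.
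\item The top cycle is the smallest nonempty set whose members beat all nonmembers. It is contained in $\{a,b,c\}$. If it contains $c$ then it contains $b$, and if it contains $b$ then it contains $a$. So it contains $a$.\qedhere
\end{itemize}
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{t:maximin}.}
\emph{Maximin Anytime Conformant Manipulation is co-r.e.-complete, even for some fixed number of candidates.}

\begin{proof}
The upper bound is as in Theorem~\ref{t:undec}. Take the labeled counter system from that proof and apply Lemma~\ref{l:sim} with $D=8$. In each vote, replace $p$ by a contiguous group consisting of $p$ and three new candidates $o,o',h$, ordered as follows.
\begin{itemize}
\item In each pair of twins, one uses $h>o>p>o'$ and the other uses the reverse.
\item Pair up the setup voters. In four pairs the first voter uses $h>o>o'>p$. In one pair the first voter uses $h>o>p>o'$. In the remaining pairs, of which there are at least ten, the first voter uses $o>p>h>o'$. The second voter of each pair uses the same order with $o$ and $o'$ exchanged.
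\end{itemize}
The number of candidates does not depend on $n$. Initially,
\begin{gather*}
\mg(o,p)=\mg(o',p)=8,\\
\mg(h,o)=\mg(h,o')=10,\qquad\mg(p,h)\ge10.
\end{gather*}

Suppose there is an honest infinite run, and take the sequence from Lemma~\ref{l:sim}(b). The displayed margins stay within 1 of their initial values. We have $\mg(q,p)\le7$, and $p$ beats all candidates other than $o$, $o'$, and $q$. So the worst defeat of $p$ is at most 9. Every other candidate loses some contest by at least 9: $o$ and $o'$ lose to $h$; $h$, $b_1$, $b_2$, and the outer candidates lose to $p$; and $q$ loses to $p$ outside the tests and to $b_i$ during the test in $\mathrm{zero}(i)$. So $p$ is always a winner.

For the converse, suppose an infinite conformant sequence keeps $p$ a winner. No vote ranks $p$ above both $o$ and $o'$. So $\mg(o,p)+\mg(o',p)$ never decreases, and the worst defeat of $p$ is always at least 8. Suppose that some $\mg(p,g_j)$ falls below 8. At the first such time it equals 7, and $\mg(p,g_i)\ge7$ for all $i$. By Lemma~\ref{l:sim}(a) the worst defeat of $g_j$ is then 7, so $p$ is not a winner, a contradiction.

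Hence Lemma~\ref{l:sim}(c) applies and gives an infinite run. The margins of $q$ over $o$, $o'$, and $h$ equal its margin over $p$. So, as in the proof of Theorem~\ref{t:undec}, entering $\mathrm{zero}(i)$ with $n_i>0$ would make $q$ the Condorcet winner at some time, and then $q$ would be the unique maximin winner. Therefore the run is honest and $U$ runs forever.
\end{proof}

\end{document}
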